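# Network-Optimal Learning of Competitive Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the outcome of competing contagions requires learning a diffusion model from observed cascades. For the competitive linear threshold model with $N$ nodes and $M$ edges, existing sample bounds grow at least linearly in $N+M$. We replace this quantity by a parameter $\Lambda(G)\le M$ that weights each edge by the share of the network it can affect. It can be smaller than $N+M$ by a factor of order $N$. The learner runs in polynomial time and allows real weights and any number of cascades. With two or more cascades and a small enough target error, its sample complexity is optimal up to universal constants on every undirected network and every layered network. We also determine the worst-case sample complexity at every numerical precision, with and without knowledge of the graph. At constant precision it is nearly linear in $N$, however dense the network is.

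## 1 Introduction

Rival products, or a rumor and its correction, often spread through one population at the same time. In the competitive linear threshold (CLT) model [Borodin et al., 2010], a node adopts a cascade once enough weighted influence has arrived, and the strongest cascade prevails when several qualify. We ask how many observed diffusions are needed to predict the final status of the nodes, and how the answer depends on the network.

**Motivation and related works.** For a single cascade, Narasimhan et al. [2015] gave bounds that scale as $\tilde O(N+M)$. The closest work is that of Wang and Tong [2022]. They treat $S$ cascades, where $S$ is a constant power of two and the parameters have a constant number $Q$ of decimal places. Their main theorem gives the sample complexity

$$
O\!\left(\frac{\tilde O\big(SQ(N+M)\big)\log(1/\epsilon)+\log(NS/\delta)}{\epsilon}\right). \tag{1}
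$$

For one-step threshold systems on an unknown graph, Qiu et al. [2024] showed that the Natarajan dimension is $\Theta(N^2)$.

Sharper general tools are now available. Stable compression removes logarithmic factors [Bousquet et al., 2020], and Hanneke et al. [2026] applied it to observed trajectories of linear threshold rules. Li [2026] and Altabaa et al. [2026] obtained optimal rates for general autoregressive rules. Adapting the compression argument to the CLT model gives $O\big((N+M+S^{-1}\log(1/\delta))/\epsilon\big)$, and we take this as the bound to beat. It certifies the whole trajectory at once, so it pays for every parameter. The loss in (1) is an average over nodes, and a wrong parameter may affect very few of them.

**Contribution.** Our results are as follows.

- **Network-dependent bound.** On every directed graph, a polynomial-time learner needs $O\big((\Lambda(G)+S^{-1}\log(2/\delta))/\epsilon\big)$ samples, with no assumption on $Q$ or $S$ (Theorem 1).
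- **Optimality on individual networks.** For small $\epsilon$, this is tight on each undirected and each layered graph when $S\ge2$. It is also tight on each acyclic graph of out-degree $O(S)$ when $S\ge3$ (Theorem 2). The proofs use one cascade to block another.
- **Unknown graphs and finite precision.** A network-dependent bound holds even when the graph is hidden (Theorem 3). We determine the worst-case rate jointly in $N,M,S,Q,\epsilon,\delta$ (Theorem 4). Under the assumptions of Wang and Tong, the factor $N+M$ should be $N\log(2+M/N)$ for a known graph and $N\log N$ for an unknown one.

The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

Let $G=(V,E)$ be a directed graph without loops or parallel edges. Write $\mathrm{In}(v)$ for the in-neighbors of $v$, and let $d_v=|\mathrm{In}(v)|$. Each cascade $s\in[S]$ has real thresholds $\theta_v^s\in[0,1]$ and real weights $w^s_{xv}\ge0$ with $\sum_{x\in\mathrm{In}(v)}w^s_{xv}\le1$.

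A *configuration* gives each node a state in $\{0,\dots,S\}$, where $0$ means inactive. Its restriction to $\mathrm{In}(v)$ is a *pattern* at $v$. For a pattern $a$, put

$$
\zeta_v^s(a)=\sum_{x:\,a_x=s}w^s_{xv},\qquad A_v(a)=\{s:\zeta_v^s(a)\ge\theta_v^s\}.
$$

Diffusion starts from a configuration $z_0$, whose active nodes are the *seeds*. Active nodes never change state. At step $t\in[N]$, each inactive node $v$ reads its pattern $a$ in $z_{t-1}$ and goes through two phases.

- **Phase 1.** The cascades in $A_v(a)$ become *candidates*.
- **Phase 2.** The node takes the state $f_v(a)$, which is the candidate with the largest $\zeta_v^s(a)$. Ties go to the smaller index, and $f_v(a)=0$ if there is no candidate.

The influence function is $F(z_0)=z_N$.

### 2.2 Learning settings

We use the observations and the loss of Wang and Tong [2022]. The *record* of $z_0$ lists $z_0$ and the outcomes of both phases at every step. It *presents* $a$ to $v$ if $v$ reads $a$ at some step while inactive. A sample $D$ consists of the records of $K$ independent draws from an unknown distribution $\mathcal D$.

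The loss of a predictor $\hat F$ and its expected fraction of wrong nodes are

$$
L=\frac1{2NS}\sum_{u\in V}\sum_{s\in[S]}\Pr_{z_0\sim\mathcal D}\Big[\mathbf 1\{\hat F(z_0)_u=s\}\ne\mathbf 1\{F(z_0)_u=s\}\Big],
$$

$$
H=\frac1N\sum_{u\in V}H_u,\qquad H_u=\Pr_{z_0\sim\mathcal D}\big[\hat F(z_0)_u\ne F(z_0)_u\big].
$$

A wrong node causes one or two mismatches, so

$$
H/(2S)\le L\le H/S. \tag{2}
$$

This normalization explains why no factor $S$ multiplies our leading terms. To guarantee $H\le\eta$, take $\epsilon=\eta/(2S)$.

Let $K_G(\epsilon,\delta)$ be the least $K$ for which some learner achieves $L\le\epsilon$ with probability at least $1-\delta$, for every model on $G$ and every $\mathcal D$. Learners may be randomized and may output any predictor.

Wang and Tong describe $G$ as unknown, but their hypothesis space and linear program are built from $E$. We give $G$ to the learner until Section 3.5.

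## 3 Learnability analysis

We learn a rule at each node and analyze each output node separately. The following parameter measures how much of the network an output depends on.

**Definition 1.** A node $v$ is a *relay* if $d_v\le1$, or if $d_v=2$ and every out-neighbor of $v$ is also an in-neighbor. Every other node is a *junction*. Let $W_u$ consist of $u$ and all junctions from which $u$ is reachable. Let $r_v$ count the nodes reachable from $v$, including $v$. Define

$$
\lambda(u)=\sum_{v\in W_u}d_v,\qquad
\Lambda(G)=\frac1N\sum_u\lambda(u)=\frac1N\Big(\sum_{v\text{ junction}}d_vr_v+\sum_{v\text{ relay}}d_v\Big).
$$

Thus $M/N\le\Lambda(G)\le M$.

### 3.1 Hypothesis space

A pattern is *thin* if at most one of its entries is nonzero. Node $v$ has $1+Sd_v$ thin patterns. A hypothesis gives each node a rule $\hat f_v$ that uses a lookup table on thin patterns and CLT parameters on all others. The predictor $\hat F$ runs these rules for $N$ steps.

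The tables make errors along a chain of relays one-sided. As a result, the length of the chain will not enter the bound.

### 3.2 Efficient ERM

Suppose a record presents $a$ to $v$, with candidate set $A$ and, if $A\neq\emptyset$, winner $s^*$. It imposes these constraints on the $S(d_v+1)$ nonnegative parameters of $v$:

$$
\begin{aligned}
\zeta_v^s(a)-\theta_v^s&\ge0 &&(s\in A),\\
\theta_v^s-\zeta_v^s(a)&\ge1 &&(s\notin A),\\
\zeta_v^{s^*}(a)-\zeta_v^s(a)&\ge\mathbf 1\{s<s^*\} &&(s\in A).
\end{aligned} \tag{3}
$$

This is a rescaled form of the program of Wang and Tong. Every solution reproduces both phases on $a$. Dividing a solution by a large constant restores the normalization without changing the rule.

Let $\xi_v(D)$ be the lexicographically least nonnegative solution of all constraints that $D$ imposes at $v$. **The learner** uses $\xi_v(D)$ on patterns that are not thin. On a thin pattern, it repeats the outcome observed in $D$, or returns $0$ if that pattern was never presented to $v$.

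**Lemma 1.** *The vector $\xi_v(D)$ exists and is computable in time polynomial in $N,S,K$. There are at most $S(d_v+1)$ records of $D$ such that every subsample containing them yields the same vector. The learner has zero training error.*

### 3.3 Generalization performance

Call a map $C$ from samples to sets of records *$k$-stable* if two conditions hold for every sample $D$. First, $C(D)$ contains every record of $D$. Second, there are at most $k$ records of $D$ such that $C(D')=C(D)$ for every subsample $D'$ containing them.

The next lemma is the bound of Bousquet et al. [2020], in the form we need.

**Lemma 2.** *Let $C$ be $k$-stable, with $k\ge1$, and let $t\ge0$. With probability at least $1-\mathrm e^{-t}$ over $D$, a fresh record falls outside $C(D)$ with probability at most $(6k+4t)/K$.*

The main step is a small certificate for each output node.

**Lemma 3.** *For every model and every node $u$, there is a $(7S\lambda(u)+1)$-stable map $C_u$ such that the learner predicts $u$ correctly whenever the test record lies in $C_u(D)$.*

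Averaging exponential moments over $u$ then avoids a union bound.

**Theorem 1.** *For every directed graph $G$, every $S\ge1$ and every CLT model with real parameters, the learner runs in polynomial time and, with probability at least $1-\delta$, satisfies*

$$
H\le\frac{42\,S\Lambda(G)+6+8\ln(2/\delta)}{K}.
$$

*Consequently,*

$$
K_G(\epsilon,\delta)=O\!\left(\frac{\Lambda(G)+S^{-1}\ln(2/\delta)}{\epsilon}\right).
$$

**Remark 1.** If the output must itself be a CLT model, use $\xi_v(D)$ on all patterns. The same sample bound then holds with $\Lambda(G)$ replaced by

$$
\Lambda_0(G)=1+\frac1N\sum_vd_vr_v\le M+1.
$$

### 3.4 Lower bounds

We regard an undirected graph as having both orientations of each edge. A graph is *layered* if its nodes can be split into layers so that every edge goes from one layer to the next. For an acyclic graph, let $h$ be the largest number of out-neighbors of one node that lie on a common directed path. It is at most the maximum out-degree.

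**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $M\ge1$ and $\delta\le1/8$, and suppose that one of these cases applies:*

1. *$G$ is undirected or layered, $S\ge2$, and $\kappa=1$;*
2. *$G$ is acyclic, $S\ge3$, and $\kappa=\min\{1,S/h\}$.*

*Then, for all $\epsilon\le c\kappa\Lambda(G)/(SM)$,*

$$
K_G(\epsilon,\delta)\ge c\,\frac{\kappa\Lambda(G)+S^{-1}\ln(2/\delta)}{\epsilon}.
$$

*If $G$ is undirected and connected, this holds for all $\epsilon\le c/S$.*

Since $L\le1/S$ always, the last range is the whole nontrivial range up to a constant.

The proof hides many independent bits in the weights of the given graph. Each bit must affect many nodes, yet the full record that reveals it must reveal no other bit.

### 3.5 Unknown graphs and finite precision

**Theorem 3.** *There is a learner, given only $V$, $S$ and the records, whose sample complexity on every graph $G$ is*

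$$
O\!\left(\frac{\Lambda_0(G)\,(1+S^{-1}\ln N)+S^{-1}\ln(2/\delta)}{\epsilon}\right).
$$

For the next result, let $q=10^Q$ with $Q\ge1$, and let $q=\infty$ stand for real parameters.

**Theorem 4.** *Let $N\ge8$, $S\ge2$, $\epsilon\le1/(32S)$ and $\delta\le1/8$, and let $1\le d<N$ be an integer. Consider all models with $N$ nodes, at most $Nd$ edges, and parameters that are multiples of $1/q$. Put $\alpha=\min\{d,q\}$ and $\beta=\min\{d,Sq\}$. If the graph is known, the worst-case sample complexity is*

$$
\Theta\!\left(\frac{N\alpha\ln(\mathrm ed/\alpha)}{\epsilon}+\frac{\ln(2/\delta)}{S\epsilon}\right).
$$

*If the graph is unknown, it is*

$$
\Theta\!\left(\frac{N\alpha\ln(\mathrm ed/\alpha)}{\epsilon}+\frac{N\beta\ln(\mathrm eN/\beta)+\ln(2/\delta)}{S\epsilon}\right).
$$

**Remark 2.** The learners in Theorems 3 and 4 take exponential time in general. For constant $S$ and $Q$, the rates in Theorem 4 become $\Theta((N\ln(2d)+\ln(1/\delta))/\epsilon)$ and $\Theta((N\ln N+\ln(1/\delta))/\epsilon)$, and both are attainable in polynomial time.

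Indeed, node $v$ then has at most $((q+1)(d_v+1)^q)^S$ parameter vectors, so enumeration finds a consistent one. By concavity, the logarithm of the number of models is $O(N\ln(2d))$, and the finite-class bound of Blumer et al. [1987] applies. If the graph is unknown, use the complete graph.

## 4 Examples

Each network below is undirected or layered, so Theorem 2 shows that its value of $\Lambda$ gives the correct rate.

| Network | $N+M$ | $\Lambda(G)$ |
|---|---|---|
| Out-tree, undirected path or undirected cycle | $\Theta(N)$ | $\Theta(1)$ |
| Layered, with bounded depth and in-degree | $\Theta(N)$ | $O(1)$ |
| Complete binary in-tree | $\Theta(N)$ | $\Theta(\log N)$ |
| All edges from one half of the nodes to the other | $\Theta(N^2)$ | $N/4$ |
| Disjoint cliques of size $k\ge4$ | $Nk$ | $k(k-1)$ |
| Connected undirected, minimum degree at least 3 | $\Theta(M)$ | $M$ |

## 5 Further discussions

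On undirected and layered networks, the optimal rate is determined by in-degrees and reachability. Theorem 1 holds on all directed graphs, but we do not claim that it is tight on all of them. General graphs with directed cycles remain open, as do acyclic graphs with $h\gg S$. It is also open whether the rate of Theorem 3 can be attained in polynomial time. Finally, our linear program, like that of Wang and Tong, uses the Phase 1 observations. It would be useful to know what can be learned efficiently from the winners alone.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

The true parameters satisfy (3) with each "$\ge1$" replaced by "$>0$". There are finitely many constraints, so a large multiple of the true parameters is feasible.

The feasible set is therefore a nonempty polyhedron in the nonnegative orthant of $\mathbb R^k$, where $k=S(d_v+1)$. Minimizing the coordinates in turn takes $k$ linear programs and ends at a vertex. All coefficients lie in $\{0,\pm1\}$, so the successive optimal values have polynomial bit length.

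The compression claim is the usual support-constraint argument (cf. Calafiore and Campi [2005]). Each record defines a convex set of feasible vectors. Add the convex set of nonnegative vectors lexicographically smaller than $\xi_v(D)$. This family has empty intersection. By Helly's theorem, so does a subfamily of at most $k+1$ sets. That subfamily includes the added set, because all the others contain $\xi_v(D)$. Hence at most $k$ records exclude every smaller vector, and every subsample containing them has the same optimum.

Finally, $\hat f_v=f_v$ on every pattern presented in $D$. Induction on the step shows that the learner reproduces each training trajectory. ∎

### A.2 Proof of Lemma 2

We include the block argument of Bousquet et al. [2020]. Put $\eta=(6k+4t)/K$. If $K<2k$, then $\eta>1$ and there is nothing to prove.

Otherwise, fix $2k$ disjoint blocks of $\lfloor K/(2k)\rfloor$ sample positions. Some $k$ blocks miss the distinguished records. Deleting these blocks leaves $C(D)$ unchanged, and all the deleted records lie in $C(D)$.

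Now fix any $k$ blocks. They contain at least $K/4$ records, independent of the remaining sample $D'$. The probability that $C(D')$ misses mass greater than $\eta$ but contains all these records is at most $\mathrm e^{-\eta K/4}$. A union bound over the choices of blocks gives $4^k\mathrm e^{-\eta K/4}\le\mathrm e^{-t}$. ∎

### A.3 Proof of Lemma 3

**Feeders.** For each edge $(x_1,x_0)$ with $x_0\in W_u$, its *feeder* is a maximal simple path

$$
x_m\to\dots\to x_1\to x_0\qquad\text{with }x_1,\dots,x_{m-1}\notin W_u.
$$

There are $\lambda(u)$ feeders. Each $x_j\notin W_u$ reaches $u$, so it is a relay and has at most one in-neighbor besides $x_{j-1}$. Hence

$$
\mathrm{In}(x_j)\subseteq\{x_{j-1},x_{j+1}\}\qquad(1\le j<m). \tag{4}
$$

By maximality, either $x_m\in W_u$ or all in-neighbors of $x_m$ lie on the feeder.

Call a node *spontaneous* if one of its true thresholds is zero. Such a node is active after step 1. Any other node can adopt $s$ only when it has an in-neighbor in state $s$. On each feeder, *mark* the spontaneous node outside $W_u$ of least index, if there is one. The marks do not depend on the sample.

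For $1\le j<m$, let $a_j^s$ be the pattern at $x_j$ in which only $x_{j+1}$ is active, with state $s$. The *$s$-run* of a record on the feeder is the largest $k\in\{0,\dots,m-1\}$ such that the record presents $a_j^s$ to $x_j$ for all $1\le j\le k$.

**The certificate.** Let $C_u(D)$ be the set of records satisfying three conditions.

- **(C1)** For each $v\in W_u$ with $d_v\ge2$, the vector $\xi_v(D)$ satisfies the constraints that the record imposes at $v$.
- **(C2)** Each thin pattern that the record presents to a marked node or a node of $W_u$ is also presented to that node in $D$.
- **(C3)** For each feeder and each $s$, the record's $s$-run is at most the largest $s$-run in $D$, taken to be $0$ if $D$ is empty.

Every record of $D$ satisfies these conditions. The set $C_u(D)$ is unchanged in any subsample that keeps the records of Lemma 1 for (C1), one witness for each observed pattern in (C2), and one maximizer for each run in (C3).

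A node $v\in W_u$ with $d_v\ge2$ costs at most $S(d_v+1)+1+Sd_v\le3Sd_v$ records. A node of $W_u$ with $d_v\le1$ must be $u$, and it costs at most $1+Sd_u$. Each feeder costs at most $1+2S$ for its mark and $S$ for its runs. The total is at most $7S\lambda(u)+1$.

**Correctness.** Suppose the test record lies in $C_u(D)$. Let $z_t$ and $\hat z_t$ be the true and predicted configurations. We show by induction that they agree on $W_u$.

They agree at time $0$. Assume agreement through time $t<N$. Active nodes keep their states, so consider $x_0\in W_u$ inactive at time $t$. We claim that $\hat z_t(x_1)=z_t(x_1)$ on every feeder into $x_0$.

Let $i\ge1$ be least such that $x_i$ is a seed, belongs to $W_u$, or is spontaneous. If there is no such $i$, then all in-neighbors of $x_1,\dots,x_m$ lie on the feeder. At these nodes both rules return $0$ on the all-zero pattern. They therefore remain inactive through time $t$ in both processes, and the claim holds.

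Otherwise, the two processes agree at $x_i$ through time $t$. This is immediate if $x_i$ is a seed or belongs to $W_u$. In the remaining case $x_i$ is the marked node. Since $x_{i-1}$ is not a seed, $x_i$ reads a thin pattern at step 1. By (C2), it takes the same nonzero state in both processes.

This proves the claim if $i=1$, so let $i\ge2$. By (4), in either process and through time $t$, a node $x_j$ with $1\le j<i$ can be activated only after $x_{j+1}$. If $x_i$ is inactive at time $t$, then so is $x_1$ in both processes.

Suppose instead that $x_i$ takes state $s$ at time $\tau\le t$. Once $x_{j+1}$ has state $s$, node $x_j$ reads $a_j^s$ for as long as it is inactive. Moreover,

$$
f_{x_j}(a_j^s)\in\{0,s\},\qquad \hat f_{x_j}(a_j^s)\in\{0,f_{x_j}(a_j^s)\}.
$$

Thus $z_t(x_1)=s$ if $\tau+i-1\le t$ and $f_{x_j}(a_j^s)=s$ for all $1\le j<i$, and $z_t(x_1)=0$ otherwise. The same description holds for $\hat z_t(x_1)$ with $\hat f$ in place of $f$.

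In particular, $z_t(x_1)=0$ implies $\hat z_t(x_1)=0$. If $z_t(x_1)=s$, the test record has $s$-run at least $i-1$. By (C3), all the required table entries were observed, so $\hat z_t(x_1)=s$. The claim follows.

Hence $x_0$ reads the same pattern in both processes at step $t+1$. The decisions agree by (C2) if this pattern is thin, and by (C1) otherwise. ∎

### A.4 Proof of Theorem 1 and Remark 1

We first record an averaging fact. Suppose $\Pr[H_u>a_u+bt]\le\mathrm e^{-t}$ for all $u$ and all $t\ge0$. Then $Y_u=(H_u-a_u)/b$ satisfies $\mathbb E\,\mathrm e^{Y_u/2}\le2$. By convexity, so does the average of the $Y_u$, whatever their dependence. Markov's inequality gives, with probability at least $1-\delta$,

$$
H\le\frac1N\sum_ua_u+2b\ln(2/\delta). \tag{5}
$$

By Lemmas 2 and 3, we may take $a_u=(42S\lambda(u)+6)/K$ and $b=4/K$. Together with Lemma 1 and (2), this proves Theorem 1.

For Remark 1, let $m(u)$ be the total in-degree of the nodes that reach $u$, including $u$. There are at most $m(u)+1$ such nodes, and they include all their own in-neighbors. Consider the records whose constraints are satisfied by $\xi_v(D)$ at every such node $v$. On these records, induction on the step shows that $u$ is predicted correctly. By Lemma 1 this certificate is $S(2m(u)+1)$-stable, so

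$$
\Pr\!\left[H_u>\frac{6S(2m(u)+1)+4t}{K}\right]\le\mathrm e^{-t}. \tag{6}
$$

The average of $m(u)+1$ is $\Lambda_0(G)$. Now apply (5) and (2). ∎

### A.5 Proof of Theorem 2

A *test family* consists of a finite set $\mathcal T$, a model for each $b\in\{0,1\}^{\mathcal T}$, and, for each $\tau\in\mathcal T$, an initial configuration $z^\tau$ and a nonempty set $R_\tau\subseteq V$. We require that:

- the record of $z^\tau$ depends only on $b_\tau$;
- its two possible final configurations differ at every node of $R_\tau$.

We say that the test *flips* $R_\tau$. The *weight* of the family is $\Gamma=N^{-1}\sum_\tau|R_\tau|$. The next lemma adapts the argument of Ehrenfeucht et al. [1989].

**Lemma 4.** *Suppose a class contains a test family of weight $\Gamma$. Suppose it also contains, on a common graph, the two zero-weight models with all thresholds $0$ and all thresholds $1$. If $\delta\le1/8$ and $\epsilon\le\Gamma/(16S|\mathcal T|)$, then learning the class requires*

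$$
K\ge\frac{\max\{\Gamma,\ \ln(2/\delta)\}}{32S\epsilon}.
$$

*Proof.* Give each $z^\tau$ mass $p=16S\epsilon/\Gamma$. Put the remaining mass on a configuration in which every node is a seed, whose record carries no information. Draw $b$ uniformly.

If $K\le1/(2p)$, each test is absent from the sample with probability at least $1/2$. When it is absent, its bit is independent of the output. Let $X$ be the contribution to $H$ from the pairs $(z^\tau,u)$ with $u\in R_\tau$. Then $X\le p\Gamma$ and $\mathbb EX\ge p\Gamma/4$, so $\Pr[X>p\Gamma/8]\ge1/7$. On this event $L>\epsilon$ by (2). Hence the learner fails for some $b$, which proves the first bound.

For the second bound, give the all-inactive configuration mass $p'=8S\epsilon\le1/2$, and put the rest on the fully seeded one. From the all-inactive configuration, the two zero-weight models end with different states at every node. Every predictor therefore has $L\ge p'/(4S)>\epsilon$ for one of them. Their samples coincide with probability $(1-p')^K$. Thus $\delta\ge\frac12\mathrm e^{-2p'K}$, and the bound follows from $\ln(1/(2\delta))\ge\frac12\ln(2/\delta)$. ∎

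It remains to construct, on $G$, a test family with $\Gamma=\Omega(\kappa S\Lambda(G))$ and $|\mathcal T|\le SM$. For connected undirected graphs we also need $\Gamma/|\mathcal T|=\Omega(1)$.

#### Two kinds of switches

Let $B,\Sigma\subseteq E$, and suppose no node is both a tail and a head of edges in $\Sigma$. Below, "tail" and "head" refer to $\Sigma$. For $e=(x,v)\in\Sigma$, put

$$
Z_e=\{v'\ne v:(x,v')\in\Sigma\}.
$$

The tests are the pairs $(e,s)$ with $e\in\Sigma$ and $2\le s\le S$. All thresholds equal $\omega=1/(2N)$, and unspecified weights are zero.

**Direct switches.** Assume that no edge of $B$ touches a tail. Each cascade $s\ge2$ has weight $\omega$ on $B$ and weight $\omega b_{e,s}$ on $e\in\Sigma$. Test $(e,s)$ seeds $x$ with $s$ and $Z_e$ with cascade 1.

No other tail ever becomes active, and the other $\Sigma$-edges from $x$ end at seeds. So the record depends only on $b_{e,s}$. If this bit is $0$, nothing spreads. If it is $1$, cascade $s$ takes all nodes reachable from $v$ in $B-Z_e$. The test flips these nodes.

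**Blocking switches.** Cascade 1 has weight $\omega$ on $B$. Each cascade $s\ge2$ has weight $2\omega b_{e,s}$ on $e\in\Sigma$. For each $e=(x,v)$, choose a *carrier* $y\notin Z_e\cup\{x\}$ with $(y,v)\in B$. We may enlarge $Z_e$ by any non-tail nodes other than $v$ and $y$. Test $(e,s)$ seeds $y$ with cascade 1 and $Z_e\cup\{x\}$ with $s$.

Only heads can be won by a cascade other than 1. Hence $x$ is the only tail that ever has a state greater than 1, and the record again depends only on $b_{e,s}$. At step 1, node $v$ adopts $s$ if the bit is $1$ and adopts cascade 1 otherwise. Cascade $s$ wins no other node. The test therefore flips $v$ and every node that $y$ reaches in $B-Z_e-x$ only through $v$.

#### Undirected graphs

Fix a component with $n\ge2$ nodes. Let $\gamma$ be its number of undirected edges minus $n-1$. Let $\ell\ge2$ be the largest number of leaves in one of its spanning trees.

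The junctions are the nodes of degree at least three, and they satisfy $d_v\le3(d_v-2)$. Also, $\sum_v(d_v-2)=2\gamma-2$ over the component, and at most $\ell$ nodes have degree one. Hence every node $u$ of the component satisfies

$$
\lambda(u)\le2+3(2\gamma-2+\ell)\le\lambda^*:=6\gamma+3\ell.
$$

We construct switches with $|\Sigma|\ge\lambda^*/900$ such that every test flips at least $n/5$ nodes.

**Case 1: $\gamma\le12\ell$.** We use the leaves of a spanning tree, as in work on connected cuts [Hajiaghayi et al., 2015]. Take a spanning tree with $\ell$ leaves and choose $\lfloor\ell/2\rfloor$ of them. Let $\Sigma$ be their tree edges, directed away from them. Let $B$ be the rest of the tree, in both directions. Direct switches flip at least $n/2$ nodes, and $|\Sigma|\ge\ell/3\ge\lambda^*/225$.

**Case 2: $\gamma>12\ell$.** Here $n\ge3$. Take a rooted breadth-first tree $T$. Split a preorder listing of $T$ into consecutive parts $V_1,V_2,V_3$, each of size at least $\lfloor n/3\rfloor\ge n/5$. Let $P_i$ be the tree path from the root to the first node of $V_i$, so $P_1$ is the root alone. Subtrees are contiguous in preorder, so $V_i\cup P_i$ is closed under taking ancestors.

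Each $P_i$ is a shortest path. It has no chords, and an outside node has at most three neighbors on it. At most $\ell$ outside nodes are adjacent to $P_i$. To see this, attach each of them to $P_i$ by one edge and extend to a spanning tree. The resulting branches are disjoint, and each contains a leaf.

Thus at most $6\ell<\gamma/2$ of the $\gamma$ non-tree edges touch $P_1\cup P_2\cup P_3$. Each remaining non-tree edge misses some $V_i$. So one of the sets $U=V_i\cup P_i$ contains no endpoint of at least $\gamma/6$ non-tree edges.

Orient these edges so that the head has a child in $T$ whenever either endpoint does. Then thin them in three steps.

1. Keep the larger of two classes: edges whose head has a child, and edges with two childless endpoints.
2. Keep the most frequent residue of the head's depth modulo 3.
3. Split the nodes into two sides and keep the edges from the first side to the second. A random split keeps a quarter in expectation, so some split keeps at least a quarter.

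The resulting set $\Sigma$ has size at least $\gamma/144\ge\lambda^*/900$.

Fix $e=(x,v)\in\Sigma$. The depths of the neighbors of $x$ differ from one another by at most two, so every node of $Z_e$ has the same depth as $v$. Since $e$ is a non-tree edge of a breadth-first tree, $x$ is neither an ancestor nor a child of $v$. The tree path from $v$ to a node of $U$ uses only $v$, proper ancestors of $v$, and nodes of $U$. It therefore avoids $Z_e\cup\{x\}$.

If the endpoints of the edges in $\Sigma$ are childless, these paths contain no tail. Use direct switches, with $B$ equal to $T$ minus the tails, in both directions. Every test flips $U$.

Otherwise use blocking switches, with $B=T$ in both directions and a child $y$ of $v$ as carrier. We have $y\ne x$, and $y\notin Z_e$ by depth. Since $v\notin U$ and $U$ is closed under ancestors, $U$ contains no descendant of $v$. Hence every tree path from $y$ to $U$ passes through $v$, and again every test flips $U$.

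Finally, combine the families of all components. Each test seeds only its own component, and the others remain inactive because the thresholds are positive. Isolated nodes have $\lambda(u)=0$. Therefore $\Gamma\ge(S-1)\Lambda(G)/4500$. If $G$ is connected, then also $\Gamma/|\mathcal T|\ge1/5$.

#### Layered graphs

In any directed graph, some split of the nodes has at least $M/4$ edges from the first side to the second. Direct switches on these edges, with $B=\emptyset$, give

$$
\Gamma\ge(S-1)M/(4N). \tag{7}
$$

This accounts for the relay term of $\Lambda(G)$.

For the junction term, choose the parity of layers that carries at least half of

$$
J=\sum_{v\text{ junction}}d_vr_v.
$$

Let $\Sigma$ consist of all edges entering junctions in those layers. Use blocking switches with $B=E$. For $e=(x,v)$, the carrier is any other in-neighbor of $v$, and $Z_e$ is enlarged to the rest of the layer of $v$. That layer contains no tail.

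Each test flips all $r_v$ nodes reachable from $v$, so $\Gamma\ge(S-1)J/(2N)$. Since $\Lambda(G)\le(J+M)/N$, either this family or (7) has weight $\Omega(S\Lambda(G))$.

#### Acyclic graphs

By (7), it suffices to obtain weight $\Omega(\kappa SJ/N)$. Let $B$ be the transitive reduction of $G$, which consists of the edges $(x,v)$ with no longer path from $x$ to $v$. It preserves reachability.

Put $g=\lfloor S/3\rfloor\ge S/5$. Reserve $g$ *probing* cascades, $g$ *rival* cascades, and one *inert* cascade whose weights are all zero.

For each junction $v$, choose $(c_v,v)\in B$ and another in-neighbor $y_v$. Set $X_v=\{c_v\}$ if $d_v=2$, and $X_v=\mathrm{In}(v)\setminus\{c_v,y_v\}$ otherwise. Then $|X_v|\ge d_v/3$.

The *rank* of $v$ is the largest number of junctions $v'$ with $y_{v'}=y_v$ on a path starting at $v$. It lies in $[h]$. If $v'$ is a proper descendant of $v$ with $y_{v'}=y_v$, then $v'$ has smaller rank. Keep the junctions of the $\min\{g,h\}$ ranks that contribute most to $J$. Give each kept rank its own rival, and write $\sigma_v$ for the rival of $v$.

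Measure parameters in units of $1/(4N^2)$, and set all thresholds to $2N$. Each probing cascade $s$ has weight $2N$ on the edges of $B$. For each kept $v$ and each $x\in X_v$, add $2b_{x,v,s}$ to its weight on $(x,v)$. Rival $\sigma_v$ has weight $2N+1$ on $(y_v,v)$. All other weights are zero, and the normalization holds.

The added terms at a node sum to less than $2N$. Hence, whatever the bits are, a probing cascade is a candidate exactly when it holds an in-neighbor along $B$.

Test $(x,v,s)$ seeds $x$ with $s$, and also seeds $c_v$ with $s$ if $(x,v)\notin B$. It seeds $y_v$ with $\sigma_v$. Every other node not reachable from $v$ is seeded with the inert cascade. At step 1 the candidates at $v$ are $s$ and $\sigma_v$, with sums $2N+2b_{x,v,s}$ and $2N+1$. So $s$ wins exactly when the bit is $1$.

The seeds cannot create a candidate at a proper descendant $v'$ of $v$. Indeed, no in-neighbor of $v$ has a $B$-edge to $v'$, and the rank property excludes a positive $\sigma_v$-weight on $(y_v,v')$. The only possible later candidate is thus the winner at $v$, and the bits play no further role.

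Cascade $s$ takes all $r_v$ nodes reachable from $v$ if it wins at $v$, and none of them otherwise. We obtain a test family with

$$
\Gamma\ge g\min\{1,g/h\}\,\frac{J}{3N}.
$$

All the families above have at most $SM$ tests, so Lemma 4 completes the proof. ∎

### A.6 Proof of Theorem 3

We use a standard hold-out bound.

**Lemma 5.** *Fix finitely many predictors with error probabilities $\eta_j$, and weights $\pi_j>0$ with $\sum_j\pi_j\le1$. Let $n_j$ count their errors on $K$ fresh records, and let $\hat\jmath$ minimize $n_j+\ln(1/\pi_j)$. For any fixed $i$, with probability at least $1-2\mathrm e^{-t}$,*

$$
\eta_{\hat\jmath}\le3\eta_i+\frac{2\ln(1/\pi_i)+4t}{K}.
$$

*Proof.* We have $\mathbb E\,\mathrm e^{-n_j}\le\exp(-(1-1/\mathrm e)K\eta_j)$ and $\mathbb E\,\mathrm e^{n_i}\le\exp((\mathrm e-1)K\eta_i)$. By Markov's inequality and a union bound, with probability at least $1-2\mathrm e^{-t}$,

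$$
(1-1/\mathrm e)K\eta_j\le n_j+\ln(1/\pi_j)+t\ \text{ for all }j,\qquad n_i\le(\mathrm e-1)K\eta_i+t.
$$

Apply the first inequality to $\hat\jmath$, use its minimality, and then apply the second. ∎

Take $2K$ records and fix $u$. For every possible edge set $E'$, use the first $K$ records to compute $\xi_v$ with respect to $(V,E')$, at each node $v$ that reaches $u$ in that graph. These rules define a predictor for $u$. If one of the programs is infeasible, predict $0$ instead.

Select among these predictors by Lemma 5, using the other $K$ records and the weights $\pi_{E'}=\frac12(2N^2)^{-|E'|}$. These weights sum to at most one.

One candidate $E'$ consists of the $m(u)$ true edges entering nodes that reach $u$. Its predictor satisfies (6). Hence, with probability at least $1-3\mathrm e^{-t}$, the selected predictor has

$$
H_u=O\!\left(\frac{(m(u)+1)(S+\ln N)+t}{K}\right).
$$

Replace $t$ by $t+\ln3$, do this for every $u$, and apply (5) and (2). ∎

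### A.7 Proof of Theorem 4

**Upper bounds.** The *support* of a model is the set of triples $(x,v,s)$ with $w^s_{xv}>0$. By normalization, each pair $(v,s)$ has at most $q$ positive weights. So the support has at most $SN\alpha$ triples and uses at most $N\beta$ edges.

We count supports using $\sum_{i\le k}\binom mi\le(\mathrm em/k)^k$. For a known graph there are at most $(\mathrm ed/\alpha)^{SN\alpha}$ of them. For an unknown graph, choosing the edges first multiplies this count by at most $(\mathrm eN/\beta)^{N\beta}$.

For each possible support, solve the lexicographic programs on $K$ records with all other weights fixed to zero, and discard infeasible supports. The true support gives at most $2SN\alpha$ variables in total. By the proof of Lemma 1, the records whose constraints all hold form a $2SN\alpha$-stable certificate. By Lemma 2, with probability at least $1-\mathrm e^{-t}$, this model predicts a wrong final configuration with probability at most $(12SN\alpha+4t)/K$.

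Apply Lemma 5 with uniform weights and $K$ further records. Taking $t=\ln(3/\delta)$ and using (2) gives both upper bounds.

**Lower bounds.** Put $n=\lfloor N/8\rfloor\ge N/16$. Take $n$ inputs, $n$ gates, and a directed path on the other $N-2n$ nodes. Join the $i$th gate to the $i$th path node. Each gate will receive at most $d$ edges from inputs, so there are at most $N-n+nd\le Nd$ edges.

Let $\omega=1/q$, or $\omega=1/N$ if $q=\infty$. All thresholds equal $\omega$. Cascade 1 is inert. Every other cascade has weight $\omega$ on the path edges and on the edges leaving the gates.

We store bits by the binary labeling used for sparse disjunctions [Littlestone, 1988]. A *group* consists of a gate, a cascade $s\ge2$, and $2^j-1$ inputs labeled by the nonzero vectors of $\{0,1\}^j$. Groups with the same gate and cascade have disjoint inputs, and there are at most $q$ of them. A group stores a vector by giving $s$-weight $\omega$ to the edge from the input with that label to its gate. For the zero vector it uses no edge.

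The test for coordinate $i$ seeds with $s$ the inputs of the group whose labels have a $1$ in coordinate $i$. It seeds all other gates with cascade 1. If the stored bit is $0$, nothing spreads. If it is $1$, cascade $s$ takes the gate and at least $N-3n\ge N/2$ path nodes. The record depends only on this bit, so we have a test family with $\Gamma\ge|\mathcal T|/2$.

For a known graph, join each gate to $d'=\min\{d,n\}\ge d/16$ inputs. For each gate and each $s\ge2$, form $\alpha'=\min\{d',q\}$ groups among these inputs, with $j=\lfloor\log_2(1+d'/\alpha')\rfloor\ge1$. Since $\alpha/16\le\alpha'\le\alpha$,

$$
|\mathcal T|=n(S-1)\alpha'j=\Omega\big(SN\alpha\ln(\mathrm ed/\alpha)\big).
$$

This family also applies when the graph is unknown.

For an unknown graph there is a second family. Give each gate $\beta'=\min\{d',(S-1)q\}$ groups with pairwise disjoint inputs, at most $q$ per cascade, and take $j=\lfloor\log_2(1+n/\beta')\rfloor\ge1$. Include an input edge in the graph only if it has positive weight. Each gate then has in-degree at most $\beta'\le d$. Since $\beta/16\le\beta'\le\beta$,

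$$
|\mathcal T|=n\beta'j=\Omega\big(N\beta\ln(\mathrm eN/\beta)\big).
$$

Lemma 4 applies to both families for $\epsilon\le1/(32S)$ and gives the stated lower bounds. ∎
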